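\documentclass[11pt,a4paper]{article}
\usepackage{geometry,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{problem}{Problem}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\sat}{sat}
\DeclareMathOperator{\He}{He}

\begin{document}

\begin{center}
{\Large\bf A cube-root condition for global tracking of a moving target\\[.25em]
by an extremum seeking unicycle}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
We ask which members of a known family of extremum seeking laws let a unicycle track a moving target from every initial position. We consider a class of costs containing the positive definite quadratic ones, and laws whose squared amplitude has bounded slope for large cost values. Such a law can be tuned to track globally if and only if its amplitude grows at least like the cube root of the distance. If the cost is a squared distance and the slope tends to zero, we also find the asymptotically exact critical speed of a distant target, at every fixed frequency. In particular, for this cost the constant-amplitude law reaches a bounded neighborhood of a resting target from everywhere, but a target of small speed $\nu$ can escape from distances of order $\nu^{-2}$.
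\end{abstract}

\section{Introduction}

An extremum seeking controller looks for the minimizer of a cost by probing it with an oscillating input. A standard application is a unicycle that turns at a constant rate and adjusts its forward speed to a measured signal~\cite{Zhang,Durr}. The cost may enter the amplitude of the input~\cite{Durr}, its phase~\cite{SK}, or both~\cite{SD}, and these choices belong to a single family~\cite{GZE}. Grushkovskaya, Michalowsky, Zuyev, May and Ebenbauer~\cite{GMZME} showed that the sufficiently regular members of this family make the unicycle follow a target of bounded speed. Their theorem concerns a bounded set of initial errors, and the required frequency depends on this set. They also observed that one of their laws works well only when started close to the target.

This suggests the question of which members work from \emph{every} initial position with one frequency. The Lie bracket approximation cannot answer it, since it predicts the same rate of descent for all members.

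The closest global results known to us concern fixed minimizers. For integrator-type systems, Abdelgalil and Poveda~\cite{AP} prove global practical stability of the law of~\cite{SD}, whose amplitude is linear in the distance, and of the constant-amplitude law when the gradient of the cost is bounded. Weber, Gharesifard and Ebenbauer~\cite{WGE} transfer global exponential stability from a Lie bracket system to the original one. Both papers need vector fields that are globally Lipschitz, at least outside a ball. For a quadratic cost, this excludes every member of the family with sublinear amplitude. Schemes whose gains or frequencies grow with time, such as~\cite{YDK}, lie outside the family.

Our first contribution is a necessary and sufficient condition for global tracking. It applies to costs with quadratic growth, gradient dominance and bounded Hessian, and to laws whose squared amplitude $g(J)$ has bounded slope at infinity. The condition is that $g(J)$ grows at least like $J^{1/3}$. It is not needed if the target is at rest. Our second contribution concerns the squared distance cost and laws with $g'(J)\to0$. At any fixed frequency, we determine asymptotically the largest speed at which a distant target can be caught up with. As a third contribution, we deduce the asymptotic capture radii, for slow targets, of the two bounded laws tested in~\cite{GMZME}.

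Far from the target, the laws with sublinear amplitude are not described by averaging. The phase of the input locks, much as in sliding mode extremum seeking~\cite{DO}, and slips when the heading is tangent to a level curve of the cost. Such slips are familiar in slow--fast equations on the torus~\cite{GI,GKB}, and the role of Hermite polynomials at turning points is classical~\cite{AO}. Between the averaged and the locked regimes we use the principle that the sign of a curvature determines the sign of a holonomy, as for the Prytz planimeter~\cite{Foote} and in~\cite{ET}. We prove the versions of these tools that we need.

Section~2 states the problem and derives an exact phase equation. Section~3 contains two lemmas on this equation and the main theorems. Section~4 applies them to specific laws. The theorems are proved in the appendices.

\section{Problem Statement and Preliminaries}

\subsection{Problem statement}

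The robot is described by
\begin{equation}\label{uni}
\dot x=u\,e(\Omega t),\qquad e(s)=(\cos s,\sin s)^T,\qquad x\in\mathbb R^2,\quad \Omega>0.
\end{equation}
A \emph{$\nu$-target} is a $C^1$ curve $\gamma(t)\in\mathbb R^2$ with $\|\dot\gamma\|\le\nu$. The robot measures only $J(\xi)$, where $\xi=x-\gamma(t)$. The main example is
\begin{equation}\label{J}
J(\xi)=\kappa\|\xi\|^2 .
\end{equation}
More generally, we assume that, for some $\kappa,H>0$:

\smallskip\noindent
(A1) $J\in C^2(\mathbb R^2)$, $J(0)=0$, $J(\xi)\ge\kappa\|\xi\|^2$, $\|\nabla J\|^2\ge4\kappa J$, and $\|\nabla^2J\|\le H$.

\smallskip\noindent
Since $J\ge0$, the Hessian bound also gives $\|\nabla J\|^2\le2HJ$.

The laws of~\cite{GMZME} are
\begin{equation}\label{cont}
u=a\big(F_1(J)\cos\omega t+F_2(J)\sin\omega t\big),\qquad a=\sqrt{\vartheta\alpha\omega},\quad\omega=k\Omega,
\end{equation}
where $k\ge2$ is an integer, $\alpha=4(1-k^{-2})$ and $\vartheta>0$. We keep $k$ and $\vartheta$ fixed when $\omega$ varies. The functions $F_1,F_2\in C[0,\infty)\cap C^1(0,\infty)$ satisfy $F_1'F_2-F_1F_2'=1$, which is the differential form of the relation $F_2=-F_1\int F_1^{-2}$ used there. Writing $F_1=\sqrt g\sin\psi$ and $F_2=\sqrt g\cos\psi$, we obtain, for $J>0$,
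\[
u=a\sqrt{g(J)}\,\sin\big(\omega t+\psi(J)\big),\qquad g=F_1^2+F_2^2>0,\qquad \psi'=1/g .
\]
Our standing assumption on the law is:

\smallskip\noindent
(A2) $g'$ is bounded on $[1,\infty)$.

\smallskip\noindent
The Lie bracket system found in~\cite{GMZME} consists of $-\vartheta\nabla J$ and a rotational term proportional to $g'(J)$. Thus (A2) says that, far from the target, the rotational term is at most a constant multiple of the gradient term.

Since $d\ln g/d\psi=g'$, for every $z_*>0$ there is an $L$ such that
\begin{equation}\label{L}
g(z)\le Lz,\qquad |\ln g(z)-\ln g(\tilde z)|\le L|\psi(z)-\psi(\tilde z)|\qquad(z,\tilde z\ge z_*).
\end{equation}
Hence $\psi(z)\to\infty$ as $z\to\infty$. Also, the closed loop has at most linear growth, so its solutions exist for all $t\ge t_0$. Uniqueness may fail at $\xi=0$; our statements apply to all solutions.

\begin{definition}
A law \emph{tracks globally at speed $\nu$} if there is a $\lambda>0$ such that, for every $\nu$-target, every solution of \eqref{uni}, \eqref{cont} exists and satisfies $J(\xi(t))\le\lambda$ for all sufficiently large $t$.
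\end{definition}

\begin{problem}
Determine which laws \eqref{cont} track globally, and up to which speed.
\end{problem}

\subsection{Notations}

Quantities along a solution are regarded as functions of $s=\Omega t$, and a prime on them means $d/ds$. The symbol $g'$ always means $dg/dz$. The index $0$ marks initial values, and $\Delta$ marks increments over a time interval. We write $f\asymp h$ if $f/h$ lies between two positive constants, and $\sat y=\max\{-1,\min\{1,y\}\}$. Finally,
\[
m=\lfloor k/2\rfloor,\qquad \ell=\liminf_{z\to\infty}\frac{g(z)^3}{z}\in[0,\infty].
\]

\subsection{Preliminaries}

While $\xi\ne0$, write $G=\nabla J(\xi)=\|G\|e(\Theta)$ with $\Theta$ continuous, and put
\[
\beta=s-\Theta,\qquad \Psi=\psi(J),\qquad \phi=ks+\Psi,\qquad w=-e(\Theta)^T\dot\gamma .
\]
Thus $\beta$ is the heading relative to the gradient, $\phi$ is the phase of the input, and $w$ is the speed at which the target retreats. Differentiation gives
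\begin{equation}\label{phase}
\Psi'=A+B\cos\beta\sin\phi,\qquad A=\frac{\|G\|w}{\Omega g},\qquad B=\frac{a\|G\|}{\Omega\sqrt g}.
\end{equation}
The coefficients satisfy
\begin{equation}\label{ratios}
\frac{A}{B^2}=\frac{w}{\alpha k\vartheta\|G\|},\qquad \frac{A^2}{B}=\frac{w^2\|G\|}{\Omega a\,g^{3/2}} .
\end{equation}
The first ratio governs the motion when $B$ is small, and the second when $B$ is large. By (A1),
\begin{equation}\label{eta}
|\Theta'|\le\frac{\|G'\|}{\|G\|}\le\eta,\qquad |J'|\le2\eta J,\qquad\text{where }\ \eta=\frac{H(a\sqrt g+\|\dot\gamma\|)}{\Omega\|G\|}.
\end{equation}
On an interval where $\eta\le\bar\eta\le1/2$, we may use $\beta$ as time. For any positive constant $b\le\inf B/(1+\bar\eta)$, equation \eqref{phase} then becomes
\begin{equation}\label{adler}
\frac{d\phi}{d\beta}=\sqrt b\,p+b\,q\cos\beta\sin\phi,
\end{equation}
with $p=(k+A)/(\sqrt b\,\beta')$ and $q=B/(b\beta')\ge1$.

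\section{Main results}

\subsection{The phase equation beyond averaging}

The first lemma describes a resting target and straight level curves. It shows that the cost decreases over each turn, whatever the size of $B$. We will use the closed curve
\begin{equation}\label{Gamma}
\Gamma(s)=-\frac{e^{iks}(\sin s+ik\cos s)}{k^2-1},\qquad \Gamma'=e^{iks}\cos s,\qquad \im(\bar\Gamma\Gamma')=\frac{k\cos^2s}{k^2-1}.
\end{equation}

\begin{lemma}\label{hol}
Let $r:\mathbb R\to\mathbb R$ be Lipschitz with values between two positive constants, and let $c\in\mathbb R$. Every solution of $y'=r(y)\cos s\,\sin(ks+c+y)$ satisfies $y(s_0+2\pi)<y(s_0)$ for all $s_0$.
\end{lemma}

\begin{proof}
Put $X=\int_0^y d\tilde y/r(\tilde y)$ and $f(X)=c+y$. Then $f\in C^1$, $f'$ is positive and bounded, and
\[
X'=\im\big(e^{if(X)}\Gamma'\big).
\]
For $h\in[0,1]$, let $Y(h,s)$ solve $\partial_hY=\im(e^{if(Y)}\Gamma(s))$ with $Y(0,s)=Z$. Choose the constant $Z$ so that $Y(1,s_0)=X(s_0)$. The function $E=\partial_sY-h\im(e^{if(Y)}\Gamma')$ vanishes at $h=0$ and satisfies
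\[
\partial_hE=f'(Y)\re\big(e^{if(Y)}\Gamma\big)E+hf'(Y)\im(\bar\Gamma\Gamma').
\]
By \eqref{Gamma}, $E(1,s)>0$ whenever $\cos s\ne0$. So $Y(1,\cdot)$ is a $2\pi$-periodic supersolution of the equation for $X$, strict except at isolated points. Therefore $X(s_0+2\pi)<Y(1,s_0+2\pi)=X(s_0)$.
\end{proof}

The second lemma describes large $B$. The mean rate of the phase jumps between consecutive odd integers at the values $p=2\sqrt n$.

\begin{lemma}\label{slip}
For each integer $n\ge1$ there are positive constants $M_n,C_n$ with the following property. Let $\delta>0$, let $b$ be sufficiently large in terms of $n$ and $\delta$, and let $\phi$ solve \eqref{adler} on an interval of any finite length, with continuous $p$ and $q\ge1$.
\begin{itemize}
\item[(a)] If $p+M_n(q-1)\le2\sqrt n-\delta$, then $\Delta\phi\le(2n-1)\Delta\beta+C_n$. For $n=1$, it suffices that $p\le2-\delta$.
\item[(b)] If $p-M_n(q-1)\ge2\sqrt n+\delta$, then $\Delta\phi\ge(2n+1)\Delta\beta-C_n$.
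\end{itemize}
\end{lemma}

\begin{proof}
The Hermite polynomials satisfy $\He_n'=n\He_{n-1}$ and $\He_n=\tau\He_{n-1}-\He_{n-1}'$. Define a continuous function $\chi_n(\tau)$ by
\[
\tan(\chi_n/2)=-\sqrt n\,\He_{n-1}(\tau)/\He_n(\tau),\qquad\chi_n(-\infty)=0 .
\]
The two identities give $\chi_n'=2\sqrt n+\tau\sin\chi_n$. This function meets odd multiples of $\pi$ exactly at the $n$ real zeros of $\He_n$, and crosses them upward. Hence $\chi_n(+\infty)=2\pi n$. Since $\tan(\chi_n/2)$ is rational and vanishes at infinity, both $\tau\sin\chi_n$ and $\tau^2\chi_n'$ are bounded. Set $M_n=\sup|\tau\sin\chi_n|$.

Call an interval $j\pi\le\beta\le(j+1)\pi$, $j\in\mathbb Z$, a \emph{half-turn}. On it, put
\[
\sigma=\beta-j\pi-\tfrac\pi2,\qquad \tau=\sqrt b\sin\sigma,\qquad \chi=\phi-(j+1)\pi,\qquad D=\chi-\chi_n(\tau).
\]
Then $d\chi/d\sigma=\sqrt b\,(p+q\tau\sin\chi)$, and
\[
\frac1{\sqrt b}\frac{dD}{d\sigma}=p-2\sqrt n+(q-1)\tau\sin\chi_n+(1-\cos\sigma)\chi_n'+T,
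\]
where
\[
T=q\tau(\sin\chi-\sin\chi_n)=2q\tau\sin\tfrac D2\cos\big(\chi_n+\tfrac D2\big).
\]
As $1-\cos\sigma\le\tau^2/b$, the term $(1-\cos\sigma)\chi_n'$ is $O(1/b)$. Thus, in case (a),
\begin{equation}\label{D}
b^{-1/2}\,dD/d\sigma\le-\delta/2+T .
\end{equation}
For $n=1$ this needs only $p\le2-\delta$, because $\tau\sin\chi_1=-2\tau^2/(1+\tau^2)\le0$.

By \eqref{D}, $D$ cannot cross a multiple of $2\pi$ upward. Consequently, on any part of a half-turn, $\Delta\phi$ is bounded above by a constant depending only on $n$. For a complete half-turn, we claim that
\begin{equation}\label{half}
\chi|_{\sigma=-\pi/2}\le\pi/2\quad\Longrightarrow\quad\chi|_{\sigma=\pi/2}\le(2n-1)\pi+\pi/2 .
\end{equation}
For large $b$ we have $|\chi_n|\le0.4$ when $\sigma\le-\pi/4$, and $|\chi_n-2\pi n|\le0.4$ when $\sigma\ge\pi/4$. In particular, $D\le2$ initially. If $\sigma\le-\pi/4$ and $0\le D\le2$, then $T\le0$, so $D$ decreases at rate at least $\delta\sqrt b/2$. Hence $D\le0$ for all $\sigma\ge-\pi/4$. If $\sigma\ge\pi/4$ and $-2\le D\le0$, then again $T\le0$. Hence $D\le-2$ at $\sigma=\pi/2$, where $\chi\le2\pi n-1.6$. This proves \eqref{half}.

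On passing to the next half-turn, $\chi$ is reduced by $\pi$. The equation is invariant under shifts of $\chi$ by $2\pi$, so \eqref{half} can be iterated. It follows that $\Delta\phi\le(2n-1)\pi N+2\pi$ over $N$ consecutive half-turns. Adding the incomplete half-turns at the two ends proves (a).

In case (b), the inequality \eqref{D} is replaced by $b^{-1/2}dD/d\sigma\ge\delta/2+T$. We have $T\ge0$ for $\sigma\le-\pi/4$, $-2\le D\le0$, and for $\sigma\ge\pi/4$, $0\le D\le2$. The same argument shows that $\chi\ge-\pi/2$ at the start of a half-turn implies $\chi\ge(2n+1)\pi-\pi/2$ at its end, and (b) follows.
\end{proof}

\subsection{Global tracking conditions}

\begin{theorem}\label{main}
Let (A1) and (A2) hold, and let $\nu\ge0$.
\begin{itemize}
\item[(i)] Suppose that $\ell>0$ or $\nu=0$. For all $\lambda>\nu^2/(4\kappa\vartheta^2)$ and $\varepsilon>0$, there are $\omega_0$ and $C$ such that, for every $\omega>\omega_0$ and every $\nu$-target, all solutions satisfy
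\begin{align*}
J&\le\max\{\lambda,(1+\varepsilon)J_0\}&&\text{for }t\ge t_0,\\
J&\le\lambda&&\text{for }t\ge t_0+C\big(1+\psi(\max\{J_0,\lambda\})-\psi(\lambda)\big).
\end{align*}
\item[(ii)] Suppose that $\ell=0$ and $\nu>0$. For every $\omega>0$ there are arbitrarily large $z$ such that, for each initial condition with $J_0\ge z$, some $\nu$-target keeps $J\ge z/2$ for all $t\ge t_0$. If moreover $g(z)^3/z\to0$, then for each initial condition with $J_0$ sufficiently large, some $\nu$-target makes $J\to\infty$.
\end{itemize}
\end{theorem}

Appendix~A contains the proof. The inequality for $\lambda$ in (i) is the gain condition of~\cite[Theorem~3]{GMZME}. So the accuracy guaranteed there is retained, while $\omega_0$ no longer depends on the initial error.

\begin{corollary}\label{iff}
Let (A1) and (A2) hold, and let $\nu>0$. The following are equivalent:
\begin{itemize}
\item[(a)] the law tracks globally at speed $\nu$ for some $\omega$;
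\item[(b)] it does so for all sufficiently large $\omega$;
\item[(c)] $F_1(z)^2+F_2(z)^2\ge cz^{1/3}$ for some $c>0$ and all large $z$.
\end{itemize}
\end{corollary}

Since $J\asymp\|\xi\|^2$, condition (c) means that the amplitude of $u$ grows at least like $\|\xi\|^{1/3}$.

\subsection{The critical target speed}

For the cost \eqref{J}, define
\[
V(z)=\big(2\lfloor k/2\rfloor\,\Omega\,a\big)^{1/2}\Big(\frac{g(z)^3}{\kappa z}\Big)^{1/4}.
\]
The next theorem shows that $V(z)$ is asymptotically the critical speed at the cost level $z$. The frequency is not assumed to be high.

\begin{theorem}\label{speed}
Let $J$ be given by \eqref{J}, let $g'(z)\to0$ as $z\to\infty$, and fix any $\omega>0$. For every $\varepsilon\in(0,1)$ there is a $\Lambda$, independent of $\nu$, with the following properties.
\begin{itemize}
\item[(i)] Let $\Lambda\le z_1\le z_2$ and $\nu\le(1-\varepsilon)V$ on $[z_1,z_2]$. For every $\nu$-target, each solution with $J_0\le z_2$ satisfies $J\le(1+\varepsilon)z_2$ for all $t\ge t_0$, and $J\le(1+\varepsilon)z_1$ for all large $t$.
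\item[(ii)] Let $z\ge\Lambda$ and $\nu\ge(1+\varepsilon)V(z)$. For each initial condition with $J_0\ge z$, some $\nu$-target keeps $J\ge(1-\varepsilon)z$ for all $t\ge t_0$. If $\nu\ge(1+\varepsilon)V$ on $[z,\infty)$, this target makes $J\to\infty$.
\end{itemize}
In particular, put $\nu_*=\liminf_{z\to\infty}V(z)=(2m\Omega a)^{1/2}(\ell/\kappa)^{1/4}$. The law tracks globally at speed $\nu$ if $\nu<\nu_*$ or $\nu=0$, and does not if $\nu>\nu_*$.
\end{theorem}

We prove this in Appendix~B. The integer part arises as follows. Just above the critical speed, $\phi$ advances at the mean rate $2m+1$ relative to $\beta$. For even $k$ this exceeds $k$, so the cost grows. For odd $k$ it equals $k$, and the target breaks the tie by making the robot drift slowly around it.

\section{Examples}

Here the cost is \eqref{J}. We treat the four laws compared in~\cite{GMZME} and a scale of power laws.

\subsection{Laws with growing amplitude}

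The law of~\cite{SD} has $g(z)=z$. By Theorem~\ref{main}, it tracks globally at any given speed when $\omega$ is large.

The law of~\cite{Durr} has $g(z)=1+z^2$ and violates (A2). Any law with $g(z)\ge cz^\mu$ for large $z$, where $\mu>1$, has solutions that blow up. Indeed, $\psi$ then has a finite limit $\psi_\infty$. Choose $t_0$ with $\sin(\omega t_0+\psi_\infty)=1$, and put $y=\xi^Te(\Omega t_0)$. For $t\in[t_0,t_0+1/\omega]$ and large $y$, we have $\dot y\ge c_1y^\mu-\nu$ with some $c_1>0$. So $y$ blows up if $y(t_0)$ is large.

Together with Corollary~\ref{iff}, this shows that the law with $g(z)=(1+z)^\mu$ can be tuned to track globally at a given speed $\nu>0$ exactly when
\[
1/3\le\mu\le1 .
\]
For $1/3<\mu<1$, Theorem~\ref{speed} gives global tracking at every speed and every frequency. The borderline law
\[
u=a(1+J)^{1/6}\sin\big(\omega t+\tfrac32(1+J)^{2/3}\big)
\]
has the finite critical speed $\nu_*=(2m\Omega a)^{1/2}\kappa^{-1/4}$.

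\subsection{Bounded laws}

The law $u=a\sin(\omega t+J)$ of~\cite{SK} has $g=1$. The bounded law with vanishing amplitude of~\cite{GZE} has $g(z)=(1-e^{-z})/(1+e^z)$. For these two laws, solving $V(\kappa R^2)=\nu$ to leading order as $\nu\to0$ gives, respectively,
\[
R_\nu=\frac{2\lfloor k/2\rfloor\,\Omega\,a}{\kappa\nu^2}\qquad\text{and}\qquad R_\nu=\Big(\frac4{3\kappa}\ln\frac1\nu\Big)^{1/2}.
\]
Theorem~\ref{speed} shows that these are the capture radii.

\begin{corollary}
Fix either of these laws, $\omega>0$ and $\varepsilon\in(0,1)$. There is an $\bar R$ such that the following holds for all sufficiently small $\nu>0$.
\begin{itemize}
\item[(a)] If $\|\xi_0\|\le(1-\varepsilon)R_\nu$, then for every $\nu$-target we have $\|\xi(t)\|\le\bar R$ for all large $t$.
\item[(b)] If $\|\xi_0\|\ge(1+\varepsilon)R_\nu$, then $\|\xi(t)\|\to\infty$ for some $\nu$-target.
\end{itemize}
For a resting target, the conclusion of (a) holds for every $\xi_0$.
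\end{corollary}

The very slow growth of the second radius is consistent with the observation in~\cite{GMZME} that this law needs a good initial position.

\section*{Conclusions}

Laws that descend at the same rate in the Lie bracket approximation can behave quite differently far from a moving target. Under (A1) and (A2), global tracking is possible exactly when the amplitude grows at least like the cube root of the distance. For the squared distance and $g'\to0$, the critical speed is explicit. We have not decided the case $\nu=\nu_*$ when $\nu_*>0$, and our proof gives no numerical value for $\omega_0$. The exact critical speed for anisotropic costs also remains open.

\section*{Appendix A. Proof of Theorem~\ref{main}}

Steps 0--4 prove (i), and Step 5 proves (ii).

\medskip\noindent\textit{Step 0. Reduction to a descent property.}
Choose $\lambda_1$ with $\nu^2/(4\kappa\vartheta^2)<\lambda_1<\lambda$, and decrease $\varepsilon$ so that $(1+\varepsilon)\lambda_1\le\lambda$. Take $z_*=\lambda_1/2$ in \eqref{L}. As $\omega\to\infty$, uniformly in the region $J\ge z_*$ and over all $\nu$-targets,
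\begin{equation}\label{unif}
\eta=O(\Omega^{-1/2}),\qquad B^2\ge c_0/\Omega,\qquad A=o(\sqrt B),
\end{equation}
with a constant $c_0>0$. The first two relations follow from $g\le LJ$ and $\|G\|^2\ge4\kappa J$. The third is trivial if $\nu=0$. If $\ell>0$, it follows from \eqref{ratios}, because $\|G\|^2/g^3\le2HJ/g^3$ is bounded.

Fix $W>1+\max\{C_1,4\pi(k+2)\}$, with $C_1$ from Lemma~\ref{slip}, and let $S=2W$. By \eqref{eta} and \eqref{unif}, all solutions with $J_0\ge\lambda_1$ satisfy, uniformly on $[s_0,s_0+S]$,
\begin{equation}\label{window}
J=(1+o(1))J_0,\qquad \|G-G_0\|=o(\|G_0\|),\qquad \Theta'=o(1).
\end{equation}
Put $y=\Psi-\Psi_0$. We claim that there is a $c>0$ such that, for all large $\omega$, all these solutions satisfy
\begin{equation}\label{descent}
\min_{[s_0,s_0+S]}y\le-c\min\{1,B_0^2\}.
\end{equation}
Otherwise there is a sequence of frequencies $\omega\to\infty$, targets and solutions, with $J_0\ge\lambda_1$, along which
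\begin{equation}\label{contra}
y\ge-o(1)\min\{1,B_0^2\}\quad\text{on }[s_0,s_0+S].
\end{equation}
Passing to a subsequence, we may assume that $B_0$ has a limit in $[0,\infty]$. The next three steps exclude all values of this limit.

\medskip\noindent\textit{Step 1. The case $B_0\to0$.}
We work on $[s_0,s_0+2\pi]$. While $|y|\le1$, relations \eqref{L}, \eqref{ratios} and \eqref{window} give $B=O(B_0)$ and $A=O(B_0^2)$. Hence $y=O(B_0)$ and $g=g_0(1+O(B_0))$ on the whole interval. Define
\[
Q(s)=e^{i(k\Theta_0+\Psi_0)}\Gamma(s-\Theta_0),\qquad\text{so that}\qquad Q'=\cos(s-\Theta_0)\,e^{i(ks+\Psi_0)}.
\]
Integrating \eqref{phase}, we get $y=B_0\im(Q-Q(s_0))+o(B_0)$.

To find the next order, put $X=\int_{J_0}^J(g_0g(z))^{-1/2}dz$. Then $X=(1+O(B_0))y$ and
\begin{equation}\label{X}
X'=\sqrt{\frac g{g_0}}\,A+B_0\frac{G^Te(s)}{\|G_0\|}\Big(\sin(ks+\Psi_0)+y\cos(ks+\Psi_0)+O(B_0^2)\Big).
\end{equation}
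Let $\tilde\xi$ solve $\tilde\xi'=(a\sqrt{g_0}/\Omega)\sin(ks+\Psi_0)e(s)$ with $\tilde\xi(s_0)=\xi_0$. Since $k\ge2$ is an integer, this curve is closed, and therefore
\[
\int_{s_0}^{s_0+2\pi}\nabla J(\tilde\xi)^Te(s)\sin(ks+\Psi_0)\,ds=0 .
\]
We have $\nu/(a\sqrt{g_0})=\nu B_0/(\alpha k\vartheta\|G_0\|)=O(B_0)$, so $\|\xi-\tilde\xi\|=O(B_0)\,a\sqrt{g_0}/\Omega$. As $\eta\to0$, this gives $\|G-\nabla J(\tilde\xi)\|=o(B_0)\|G_0\|$. Thus the sine term in \eqref{X} has integral $o(B_0^2)$.

By \eqref{window} and \eqref{Gamma}, the cosine term has, up to $o(B_0^2)$, the integral
\[
B_0^2\int_{s_0}^{s_0+2\pi}\im Q\,\re Q'\,ds=-\frac{B_0^2}2\int_0^{2\pi}\im(\bar\Gamma\Gamma')\,ds=-\frac{2\pi B_0^2}{\alpha k}.
\]
Estimating $A$ by \eqref{ratios}, we obtain
\[
y(s_0+2\pi)\le-\frac{2\pi B_0^2}{\alpha k}\Big(1-\frac{\nu}{\vartheta\|G_0\|}+o(1)\Big).
\]
This contradicts \eqref{contra}, since $\vartheta\|G_0\|\ge2\vartheta\sqrt{\kappa\lambda_1}>\nu$.

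\medskip\noindent\textit{Step 2. The case of a finite positive limit.}
Since $B_0^2=O(J_0/(\Omega g_0))$, we have $J_0/g_0\to\infty$. Hence $J_0\to\infty$ and $\Psi_0\to\infty$. By \eqref{L}, the functions
\[
r(y)=B_0\Big(\frac{g_0}{g(\psi^{-1}(\Psi_0+y))}\Big)^{1/2},\qquad|y|\le W,
\]
are uniformly Lipschitz and lie between two positive constants. While $|y|\le W$, we have $A=o(1)$ by \eqref{unif}, and
\begin{equation}\label{lim}
y'=r(y)\cos(s-\Theta_0)\sin(ks+\Psi_0+y)+o(1).
\end{equation}

We check that $|y|<W$ on $[s_0,s_0+2\pi]$. The lower bound follows from \eqref{contra}. Until $y$ reaches $W$, we have $\phi'\le k+1$ whenever $\cos\beta\sin\phi\le0$. On an interval where $\cos\beta$ keeps its sign, this restriction applies to half of each period of $\phi$, so $\Delta\phi\le\pi+2(k+1)\Delta s$. There are at most four such intervals. Hence $y\le4\pi(k+2)<W$.

Now use $s-\Theta_0$ as time. Along a subsequence, $s_0-\Theta_0$ and $k\Theta_0+\Psi_0$ converge modulo $2\pi$. By the Arzel\`a--Ascoli theorem, we may also assume that $r$ and $y(s_0+\cdot)$ converge uniformly. Extend the limit of $r$ by constants outside $[-W,W]$. By \eqref{lim}, the limit of $y$ solves the equation of Lemma~\ref{hol}. So $y(s_0+2\pi)$ has a negative limit, contrary to \eqref{contra}.

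\medskip\noindent\textit{Step 3. The case $B_0\to\infty$.}
While $|y|\le W$ and $s\le s_0+S$, we have $B\asymp B_0$. Thus \eqref{adler} holds with some $b\asymp B_0$, and $p=o(1)$ by \eqref{unif}. Lemma~\ref{slip}(a) with $n=1$ gives
\[
y=\Delta\phi-k\Delta s\le C_1+\Delta\beta-k\Delta s\le C_1-\Delta s/2 .
\]
So $y$ does not reach $W$, and by \eqref{contra} it does not reach $-W$. Therefore $y(s_0+S)\le C_1-W<-1$, again contrary to \eqref{contra}. This proves \eqref{descent}.

\medskip\noindent\textit{Step 4. Attractivity.}
Take $\omega$ so large that \eqref{descent} holds, $c_0/\Omega\le1$, and $J\le(1+\varepsilon)J_0$ in \eqref{window}. Apply \eqref{descent} repeatedly until $J\le\lambda_1$. Each application lowers $\Psi$ by at least $cc_0/\Omega$ and takes at most $S/\Omega$ units of the time $t$. Hence a solution with $J_0>\lambda_1$ reaches the level $\lambda_1$ within the time
\[
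\frac S\Omega+\frac{S}{cc_0}\big(\psi(J_0)-\psi(\lambda_1)\big),
\]
and until then $J\le(1+\varepsilon)J_0$. Once $J\le\lambda_1$, every later excursion above $\lambda_1$ has $s$-length at most $S$, by \eqref{descent}. During it, $J\le(1+\varepsilon)\lambda_1\le\lambda$. This proves (i).

\medskip\noindent\textit{Step 5. Necessity.}
For a given $W>0$, call the set $\{\xi:|\psi(J(\xi))-\psi(z)|\le W\}$ the \emph{band} at the level $z$. Call $z$ \emph{ascending} if every solution at this level, at any time, reaches the upper edge of the band in finite time without touching the lower edge. Then:

\smallskip\noindent
(P1) If $z$ is ascending and $J_0\ge z$, then $\Psi>\psi(z)-W$ at all later times.\\
(P2) If all levels in $[z,\infty)$ are ascending and $J_0\ge z$, then $J\to\infty$.

\smallskip\noindent
For (P1), consider the last visit to the level $z$ before the lower edge is first reached. For (P2), note that $\Psi$ successively reaches $\Psi_0+W,\Psi_0+2W,\dots$, and apply (P1) at these levels.

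Let $\ell=0$ and $\nu>0$, fix $\omega$, and take $W=C_k+1$. We generate the target by the rule $\dot\gamma=-\nu e(\Theta)$, so that $w=\nu$. The resulting system is locally Lipschitz for $\xi\ne0$ and has at most linear growth. As long as $\xi$ stays away from $0$, which (P1) will guarantee, it defines a $\nu$-target together with the corresponding solution of \eqref{uni}.

Let $z\to\infty$ along a sequence with $g(z)^3/z\to0$. In the band, \eqref{L} gives $g\asymp g(z)$, and so $J=z+O(g(z))=(1+o(1))z$. Consequently,
\[
B\asymp\sqrt{z/g(z)}\to\infty,\qquad\eta\to0,\qquad A^2/B\asymp\sqrt{z/g(z)^3}\to\infty .
\]
Thus \eqref{adler} holds with $b\to\infty$, bounded $q$, and $p\to+\infty$ uniformly. Lemma~\ref{slip}(b) with $n=k$ shows that, while the solution stays in the band,
\[
\Delta\Psi\ge(2k+1)\Delta\beta-k\Delta s-C_k\ge\Delta s/2-C_k .
\]
So all sufficiently large levels of the sequence are ascending. If $g(z)^3/z\to0$, the same holds for all sufficiently large levels. Now (ii) follows from (P1) and (P2). \hfill$\blacksquare$

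\section*{Appendix B. Proof of Theorem~\ref{speed}}

\noindent\textit{Step 0. Estimates in a band.}
Take $W=C_m+1$. All estimates below refer to $z\to\infty$. They are uniform in the band at the level $z$ and over all targets with $\|\dot\gamma\|\le3V(z)$ there. Since $g'\to0$, we have $g(z)=o(z)$ and
\[
g=(1+o(1))g(z),\qquad J=(1+o(1))z,\qquad V(J)=(1+o(1))V(z).
\]
Put $\rho=\|\xi\|$, so that $\|G\|=2\sqrt{\kappa J}=2J/\rho$. Then $B\to\infty$, and $B$ is constant in the band up to a factor $1+o(1)$. With $V=V(J)$, the definitions give
\begin{equation}\label{id}
\frac A{\sqrt B}=2\sqrt m\,\frac wV,\qquad a\sqrt g=\frac{V\sqrt B}{2\sqrt m},\qquad \frac gJ=\frac V{\Omega\rho\sqrt{mB}} .
\end{equation}
In particular, $V=o(\sqrt g)$ and $\eta=O(\sqrt{g/J})=o(1)$. Hence \eqref{adler} holds with a constant $b=(1+o(1))B$ that depends only on $z$, and with
\[
p=2\sqrt m\,w/V(z)+o(1),\qquad q=1+o(1).
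\]

\medskip\noindent\textit{Step 1. Slow targets.}
Let $\nu\le(1-\varepsilon)V(z)$. For large $z$, Lemma~\ref{slip}(a) applies with $n=m$ and $\delta=\varepsilon/2$. Since $2m-1\le k-1$, we get, inside the band,
\[
\Delta\Psi\le(k-1)\Delta\beta-k\Delta s+C_m\le C_m-\Delta s/2 .
\]
So a solution at the level $z$ reaches the lower edge in finite time without touching the upper edge. Under the assumptions of (i), this holds for every $z\in[z_1,z_2]$. A solution with $J_0\le z_2$ therefore never reaches the upper edge of the band at $z_2$. After finitely many descents it satisfies $J\le z_1$, and from then on it never reaches the upper edge of the band at $z_1$. As $J=(1+o(1))z$ in each band, this proves (i).

\medskip\noindent\textit{Step 2. An escaping target.}
As in Appendix~A, generate the target by $\dot\gamma=-we(\Theta)$, now with
\[
w=\min\Big\{\nu,\ V(J)\Big(1+\frac{3\varepsilon}4+\frac\varepsilon4\sat\big(\sqrt B\sin2\beta\big)\Big)\Big\}.
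\]
This is a locally Lipschitz function of $t$ and $\xi\ne0$. Let $\nu\ge(1+\varepsilon)V(z)$. In the band at $z$,
\begin{equation}\label{w}
\frac w{V(z)}=1+\frac{3\varepsilon}4+\frac\varepsilon4\sat\big(\sqrt B\sin2\beta\big)+o(1)\ge1+\frac\varepsilon2+o(1).
\end{equation}
For large $z$, Lemma~\ref{slip}(b) applies with $n=m$ and $\delta=\varepsilon/2$. Since $\Psi=\phi-k\beta-k\Theta$ and $2m+1\ge k$, we obtain, inside the band,
\begin{equation}\label{tie}
\Delta\Psi\ge-k\,\Delta\Theta-C_m .
\end{equation}

\medskip\noindent\textit{Step 3. Drift around the target.}
We show that $\Theta$ decreases over every complete half-turn spent in the band. Put $\zeta=V(z)/(\Omega\sqrt{z/\kappa})$, and use the variable $\sigma$ from the proof of Lemma~\ref{slip}. The target moves radially, so
\[
\Theta'=\frac{u\sin\beta}{\Omega\rho},\qquad(\ln\rho)'=\frac{u\cos\beta+w}{\Omega\rho}.
\]
By \eqref{id}, $\Theta'=O(\zeta\sqrt b)$. Thus the part $|\sigma|\le b^{-1/2}$ contributes $O(\zeta)$ to $\Delta\Theta$. On the rest of the half-turn, we eliminate $u$ and use $\tan\beta=-\cot\sigma$:
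\[
d\Theta=-\cot\sigma\;d\ln\rho+\frac{w\cot\sigma}{\Omega\rho\beta'}\,d\sigma .
\]

Since $d\ln\rho=g\,d\Psi/(2J)$, the last identity in \eqref{id} shows that $\ln\rho$ varies by $O(\zeta/\sqrt b)$ over the band. On each of the two intervals $b^{-1/2}\le\pm\sigma\le\pi/2$, the function $\cot\sigma$ is monotone and $O(\sqrt b)$. Integration by parts shows that the first term contributes $O(\zeta)$.

The second term contributes $O(\zeta)$ on $|\sigma|\ge\pi/4$. For $b^{-1/2}\le|\sigma|\le\pi/4$, we have $\sin2\beta=-\sin2\sigma$ and $\sqrt B\,|\sin2\sigma|\ge4/\pi+o(1)>1$. By \eqref{w}, the factor $w/(\Omega\rho\beta')$ there equals $\zeta(1+\varepsilon+o(1))$ for $\sigma<0$, and $\zeta(1+\varepsilon/2+o(1))$ for $\sigma>0$. Also, $\int_{b^{-1/2}}^{\pi/4}\cot\sigma\,d\sigma=\frac12\ln b+O(1)$. Altogether, over a complete half-turn and for large $z$,
\[
\Delta\Theta=-\zeta\Big(\frac\varepsilon4+o(1)\Big)\ln b\le-\frac{\varepsilon\zeta}8\ln b<0 .
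\]

\medskip\noindent\textit{Step 4. Conclusion.}
An incomplete half-turn changes $\Theta$ by $o(1)$, because $\eta=o(1)$. By \eqref{tie} and Step~3, a solution starting at the level $z$ satisfies $\Delta\Psi\ge-C_m-o(1)>-W$ while it stays in the band. It cannot stay there forever, since then $\Theta\to-\infty$ and \eqref{tie} would give $\Psi\to\infty$. So every sufficiently large $z$ with $\nu\ge(1+\varepsilon)V(z)$ is ascending, and (ii) follows from (P1) and (P2).

Finally, if $\nu<\nu_*$ or $\nu=0$, then for some $\varepsilon$ and $z_1$ the hypothesis of (i) holds for all $z_2\ge z_1$, so the law tracks globally. If $\nu>\nu_*$, then for some $\varepsilon$ the hypothesis of (ii) holds for arbitrarily large $z$, so it does not. \hfill$\blacksquare$

\end{document}
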